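# The probabilistic traveling salesman problem as a function of the coverage probability

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the probabilistic traveling salesman problem (PTSP) with a common coverage probability $p$, the optimal expected length is a piecewise polynomial function of $p$. Bertsimas and Howell sketched its graph and suggested that, in the plane, the optimal tour for $p\to0$ might be computable in polynomial time. We ask how many pieces the function can have. For metrics on an even number $n$ of nodes, the maximum is at least $(n/2-2)!$ and is $2^{\Theta(n\log n)}$. In the Euclidean plane there can be $2^{\Omega(\sqrt n)}$ pieces within any prescribed interval of probabilities. The planar bound comes from encoding an arbitrary quadratic form in $m$ binary variables by $O(m^2)$ nearly collinear points. The same encoding shows that finding an exactly optimal tour in the plane, with coordinates given in binary, is NP-hard for every rational $0<p<1$ and in the limit $p\to0$. This holds on point sets for which every subset can be re-optimized by dynamic programming.

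**Keywords:** Probabilistic traveling salesman problem; Parametric optimization; Pyramidal tours; Computational complexity

## 1. Introduction

In the PTSP, introduced by Jaillet [13], one tour through $n$ nodes is chosen in advance. Each node is then present with probability $p$, independently of the others, and the absent nodes are skipped. Let $L_\tau(S)$ be the length of the tour that $\tau$ induces on a set $S$, and put $q=1-p$. The objective is to minimize

$$E[L_\tau]=\sum_{S}p^{|S|}q^{n-|S|}L_\tau(S). \tag{1}$$

Distances are symmetric throughout, and a tour is identified with its reversal.

Bertsimas and Howell [3, Section 3.2] studied the function $f(p)=\min_\tau E[L_\tau]/p^2$. Its graph consists of polynomial *pieces*, on each of which one tour remains optimal. The piece at $p=1$ belongs to a solution of the traveling salesman problem (TSP). The piece at $p=0$ looked simpler in their planar experiments: the tours were almost sorted by angle, and local search reached the same tour from different starts. They suggested that this last tour might be constructible in polynomial time [3, Section 7].

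We ask how many pieces lie between the two ends. Equivalently, how often must a planner change the tour as the demand rate varies? We show that the number can be factorial for metrics and superpolynomial in the plane. The planar construction also settles the complexity of the last piece: finding its tour is NP-hard. The difficulty is not inherited from the TSP, since on our point sets the TSP is easy for every subset.

Section 2 reviews earlier work. In Section 3 we describe optimal tours of nearly collinear points by vectors of signs. In Section 4 we construct points for which these signs minimize a prescribed quadratic form, and deduce NP-hardness (Theorem 7). Section 5 bounds the number of pieces, in the plane (Theorem 8) and for general metrics (Theorem 9). Section 6 discusses the limits of these results.

## 2. Review of previous results

**Result 1** [13]. If one of the two paths of $\tau$ between $u$ and $v$ has $i$ interior nodes, then the coefficient of $d(u,v)$ in $E[L_\tau]$ is $p^2(q^i+q^{n-2-i})$.

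**Result 2** [3]. Let $L^{(r)}_\tau$ be the sum of the distances from each node to its $(r+1)$-st successor in $\tau$. The sums $\sum_{r=0}^{n-2}L_\tau^{(r)}$ and $\sum_{r=0}^{n-2}rL_\tau^{(r)}$ do not depend on $\tau$. A tour that is optimal for all sufficiently small $p>0$ minimizes $\sum_{r=0}^{n-2}r^2L_\tau^{(r)}$.

An *arc* of a tour is a set of nodes that it visits consecutively. A tour of $\{1,\dots,n\}$ is *pyramidal* if every set $\{1,\dots,j\}$ is an arc. Points in the plane are numbered from left to right.

**Result 3** [12]. A shortest pyramidal tour can be found by dynamic programming with $O(n^2)$ arithmetic operations on the distances.

The PTSP is NP-hard [4], and its planar version contains the Euclidean TSP [14]. For metrics it has constant-factor approximation algorithms (see [5]). It is trivial when one tour is shortest on all subsets, which happens exactly for permuted Kalmanson matrices [8]. Bowler, Fink and Ball [6] studied small $p$ numerically, using instances with four present nodes. The closest hardness result is that of van Ee, van Iersel, Janssen and Sitters [9], in which all instances have four nodes but their list is part of the input. In the limit $p\to0$ all four-element sets have equal weight, so our reduction can use only the positions of the points.

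Several of our ingredients have precedents. That shortest tours in a thin strip are pyramidal is known in sharp form for distinct integer abscissas [1]. The spanning tree problem is an earlier example of an easy problem with an NP-hard a priori version [2]. Emmerich [10] uses small planar clusters and multipole expansions to encode a spin system in a subset selection problem. Exponentially many breakpoints are known for 0–1 programs whose costs depend linearly on a parameter [7], and we use the standard device of placing solutions on a parabola. In the PTSP, however, the distances are fixed and the parameter acts only through the weights of Result 1. We know of no earlier bound on the number of pieces of $f$, and of no hardness result for the planar limit problem.

## 3. Combinatorial properties of nearly collinear instances

### 3.1. The gain of a tour

Write $[k]=1+q+\dots+q^{k-1}$, with $[0]=0$, and let $\omega(i)=[i]\,[n-2-i]$. Then

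$$p^2\omega(i)=1+q^{n-2}-q^i-q^{n-2-i}. \tag{2}$$

With $i$ as in Result 1, put $w_\tau(u,v)=\omega(i)$. The *gain* of $\tau$ is

$$G_\tau(d)=\sum_{u<v}d(u,v)\,w_\tau(u,v).$$

By Result 1, $E[L_\tau]$ equals $-p^4G_\tau(d)$ plus a term independent of $\tau$. For $p>0$ the optimal tours are therefore those of maximum gain.

We take this as the definition of optimality at $p=0$ as well. There $2G_\tau=\sum_r r(n-2-r)L_\tau^{(r)}$, so we recover the limit problem of Result 2. From now on $0\le p<1$.

**Lemma 1.** *Let $I$ be a nonempty proper set of nodes. Let $d_I(u,v)$ be $1$ if exactly one of $u,v$ is in $I$, and $0$ otherwise. Then $\tau$ maximizes $G_\tau(d_I)$ if and only if $I$ is an arc of $\tau$.*

**Proof.** Sets of at most three nodes contribute equally to (1) for all tours. Hence

$$G_\tau-G_{\tau'}=\sum_{|S|\ge4}p^{|S|-4}q^{n-|S|}\bigl(L_{\tau'}(S)-L_\tau(S)\bigr).$$

This is a polynomial identity, so it also holds at $p=0$. If $S$ meets both $I$ and its complement, then $L_\tau(S)\ge2$, with equality when $I$ is an arc. For all other $S$ the length is zero. If $I$ is not an arc, some set of four nodes has length $4$, and its coefficient is positive. □

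### 3.2. Pyramidal tours and pairs

A vector $\sigma\in\{\pm1\}^n$ defines a pyramidal tour: visit the positive nodes in increasing order, then the negative nodes in decreasing order. Every pyramidal tour arises in this way. It determines $\sigma$ up to negation and up to the values of $\sigma_1$ and $\sigma_n$. For $u<v$ we have $w(u,v)=\omega(i)$, where

$$i=\#\{u'\colon u<u'<v,\ \sigma_{u'}=\sigma_v\}+(u-1)\,\mathbf 1_{\{\sigma_u\ne\sigma_v\}}. \tag{3}$$

Thus $w(u,v)$ depends only on $\sigma_u,\dots,\sigma_v$. Moreover, $\{1,\dots,v-1\}$ is an arc adjacent to $v$, so

$$\sum_{u=1}^{v-1}w(u,v)=\sum_{i=0}^{v-2}\omega(i)\qquad\text{for every }\sigma. \tag{4}$$

Let $n$ be even, and call $\{2k-1,2k\}$ *pair $k$*. It is *split* if its nodes have opposite signs. Put $s_k=\sigma_{2k-1}$ and $\chi_u=(-1)^{u+1}$, so that $\sigma_u=\chi_us_k$ on a split pair. Define the positive numbers

$$\alpha_k=q^{-k}[2k-1],\qquad \beta_k=q^{k-1}[n-2k+1].$$

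**Lemma 2.** *Let $k<l$, and suppose that pairs $k,\dots,l-1$ are split. Let $u$ be in pair $k$ and $v$ in pair $l$. If $v=2l-1$ or pair $l$ is split, then*

$$w(u,v)=\omega(l-k-1)+\tfrac12\alpha_k\beta_l(1-\sigma_u\sigma_v). \tag{5}$$

*The sum $w(2k-1,2l)+w(2k,2l)$ depends only on whether pair $l$ is split. When that pair is not split, the sum is larger by*

$$\gamma_{kl}=(q^{l-k-1}+q^{l+k-2})\,[n-2l].$$

**Proof.** In the first case (3) gives $i=l-k-1$ for equal signs and $i=l+k-2$ for opposite signs. By (2),

$$\omega(l+k-2)-\omega(l-k-1)=q^{l-k-1}[2k-1][n-2l+1]=\alpha_k\beta_l .$$

For the second statement, one node of pair $k$ has the sign of $2l$ and the other does not. If pair $l$ is not split, both values of $i$ increase by one. By (2), the two increments of $\omega$ add up to $\gamma_{kl}$. □

A *configuration* is a list of distinct points $(x_u,y_u)$ with $x_1\le x_2<x_3\le x_4<\cdots$. A pair is *vertical* if its abscissas agree, and we require the first and last pairs to be vertical. A sign vector, or its tour, is *admissible* if all vertical pairs are split. An admissible tour determines its admissible sign vector up to negation. For $u<v$ let

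$$e_{uv}=\frac{(y_v-y_u)^2}{x_v-x_u},$$

with $e_{uv}=0$ when $u,v$ form a vertical pair.

**Proposition 3.** *Fix a configuration and finitely many values of $p$ in $[0,1)$. Move the second node of every vertical pair to the right by $\delta$, and multiply all ordinates by $\varepsilon$. If $\delta>0$ is small enough, and then $\varepsilon>0$ is small enough, the resulting Euclidean instance has the following properties.*

(a) *Every shortest tour of every subset is pyramidal.*

(b) *For each of the given $p$, every optimal a priori tour is admissible and maximizes $G(e)$ among admissible tours.*

**Proof.** Let $x^\delta$ and $e^\delta$ be the abscissas and the matrix after the shift. For $u<v$ the final distance is

$$x^\delta_v-x^\delta_u+\tfrac12\varepsilon^2e^\delta_{uv}+O(\varepsilon^4). \tag{6}$$

The leading term is a combination, with positive coefficients, of the matrices $d_{\{1,\dots,j\}}$. For this term the shortest tours of a subset are exactly its pyramidal tours, which proves (a). By Lemma 1, the tours of maximum gain for this term are also exactly the pyramidal ones. For small $\varepsilon$, an optimal tour thus maximizes $G(e^\delta)$ among pyramidal tours.

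As $\delta\to0$, the entries of $e^\delta$ on vertical pairs tend to $+\infty$, and all other entries tend to those of $e$. A vertical pair $k$ has weight $\omega(2k-2)$ if it is split and weight $0$ otherwise. The former is positive except for the first and last pairs, which can be split by changing $\sigma_1$ or $\sigma_n$ without changing the tour. So for small $\delta$ every maximizer is admissible. The divergent terms are the same for all admissible tours, and (b) follows. □

If pairs $k,\dots,l$ are all split, then by (5) the entries of $e$ between pairs $k$ and $l$ contribute

$$\text{const}-\tfrac12\alpha_k\beta_lD_{kl}\,s_ks_l,\qquad D_{kl}=\sum_{u\in\text{pair }k}\ \sum_{v\in\text{pair }l}\chi_u\chi_ve_{uv}, \tag{7}$$

to the gain. Here and below, "const" denotes a quantity independent of the tour.

## 4. Complexity in the plane

Fix $p\in[0,1)$ and an even $m\ge2$, and let $n=2m(2m+1)$. We divide the pairs into $m$ *groups* of $2m+1$ consecutive pairs. We first make each group behave as one binary variable, and then prescribe the interactions between the groups.

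### 4.1. A single group

Each group is described in its own coordinates. Let $T$ be large, $X=T^4$ and $Z=T^{16}$. From left to right, a group consists of:

1. $m$ vertical *inner* pairs, with abscissas $1,\dots,m$;
2. one *slanted* pair, with nodes $u_*=(m+1,0)$ and $v_*=(X,X)$;
3. $m$ vertical *outer* pairs, with abscissas $Z,2Z,\dots,mZ$.

The subscript $*$ refers to the slanted pair. For a vertical pair $k$ we write $\xi_k$ for its abscissa, and

$$P_k=y_{2k-1}-y_{2k},\qquad Q_k=y_{2k-1}^2-y_{2k}^2 .$$

Any values $P_k\ne0$ and $Q_k$ can be realized, by the ordinates $h_k\pm P_k/2$ with $h_k=Q_k/(2P_k)$. For two vertical pairs $k<l$ we have

$$D_{kl}=-2P_kP_l/(\xi_l-\xi_k). \tag{8}$$

The ordinates will be chosen through the *moments*

$$A_{j,b}=\sum_u\alpha_{\lceil u/2\rceil}\chi_u\,y_u^j\,x_u^{b},\qquad B_{j,b}=\sum_u\beta_{\lceil u/2\rceil}\chi_u\,y_u^j\,x_u^{-b-1},$$

where $u$ runs over the group, $j\in\{0,1,2\}$ and $b\ge0$. The moments with $j=1$ are affine in the $P_k$, and those with $j=2$ are affine in the $Q_k$. Only the slanted pair contributes when $j=0$:

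$$A_{0,b}=\alpha_*\bigl((m+1)^b-X^b\bigr),\qquad B_{0,b}=\beta_*\kappa_b,\qquad \kappa_b=(m+1)^{-b-1}-X^{-b-1}.$$

Let $T_1=T^2$ and $T_2=\dots=T_m=T$, and put $\rho_b=\sum_{a=1}^mT_a\,a^{-b-2}$. The numbers $\kappa_b$ and $\rho_b$ are the same in all groups. We set $P_k=-1$ on the outer pairs. Given parameters $\lambda_0,\dots,\lambda_{m-1}$, we determine the remaining $3m$ unknowns by the linear equations

$$B_{1,b}=0,\qquad B_{2,b+1}=-\beta_*\rho_b,\qquad \kappa_bA_{2,b}-\rho_bA_{0,b+1}=\lambda_b\qquad(0\le b<m). \tag{9}$$

In the next two lemmas, $m$ and $p$ are fixed and $T\to\infty$. Put $\ell_a=\prod_{a'\ne a}a/(a-a')$, where $a,a'\in\{1,\dots,m\}$. These numbers are nonzero, and $\ell_1<0$ because $m$ is even.

**Lemma 4.** *For large $T$ the system (9) has a unique solution. The $P_k$ are nonzero and independent of $\lambda$, and the $Q_k$ are affine in $\lambda$. At $\lambda=0$, the inner pair with abscissa $a$ has*

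$$\beta_kP_k=\beta_*a\ell_a+o(1),\qquad \beta_kQ_k=-\beta_*T_a+O(1),$$

*and every outer pair has $Q_k=O(X^2)$.*

**Proof.** The first family of equations reads

$$\sum_{\rm inner}\frac{\beta_kP_k}{\xi_k}\,\xi_k^{-b}=\beta_*X^{-b}+\sum_{\rm outer}\beta_k\xi_k^{-b-1}.$$

This is a Vandermonde system with nodes $1,1/2,\dots,1/m$. Its right side tends to $\beta_*$ for $b=0$ and to $0$ for $b>0$. The values at $0$ of the Lagrange basis polynomials for these nodes are the $\ell_a$. This gives the claim about $P_k$.

For the other two families, use the unknowns $U_k=\beta_kQ_k+\beta_*T_{\xi_k}$ on inner pairs and $W_k=Q_k/X^2$ on outer pairs. Divide the third equation by $\kappa_bX^2Z^b$. At $\lambda=0$ we obtain

$$\sum_{\rm inner}U_k\xi_k^{-b-2}+\sum_{\rm outer}O(X^2/Z^2)\,W_k=\beta_*X^{-b},$$

$$\sum_{\rm inner}O(X^{-2})\,U_k+\sum_{\rm outer}\alpha_kW_k(\xi_k/Z)^b=O(1).$$

The matrix converges to a block diagonal matrix with two invertible scaled Vandermonde blocks. It is therefore invertible for large $T$, and $U_k,W_k=O(1)$. The parameters $\lambda_b$ affect only the right side. □

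Take $\lambda=0$ and define

$$\hat e_{uv}=e_{uv}-y_v^2/x_v,\qquad \Gamma(\sigma)=\sum_{u<v\text{ in the group}}\hat e_{uv}\,w(u,v).$$

By (3), $\Gamma$ depends only on the signs in the group, and it is unchanged when they are negated. We call the group *aligned* if all its pairs are split and all its $s_k$ are equal.

**Lemma 5.** *For large $T$, an admissible sign vector maximizes $\Gamma$ if and only if the group is aligned.*

**Proof.** By Lemma 4, the first inner pair has $h_k\sim T^2/(2|\ell_1|)$. The other inner pairs have $h_k=O(T)$, and the outer pairs have $h_k=O(X^2)$. All $P_k$ are bounded.

We evaluate $\Gamma$ up to $O(1)$. Terms within a vertical pair are constant, and the remaining terms are of five kinds.

- If $v$ is an outer node, then $\hat e_{uv}=O(X^4/Z)=O(1)$.
- Between two inner pairs, (7) holds for $\hat e$ with the same $D_{kl}$, because the $\chi_u$ sum to zero on a pair. By (8), the contribution is $\text{const}+O(1)$.
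- For the slanted pair itself, $\hat e_{u_*v_*}=X^2/(X-m-1)-X=O(1)$.
- If $u$ is in inner pair $k$, then $\hat e_{uu_*}=y_u^2/(m+1-\xi_k)$. We sum these terms by (5).
- For the same $u$, since $y_u^2=O(X)$,
$$\hat e_{uv_*}=\frac{y_u^2-2Xy_u+\xi_kX}{X-\xi_k}=-2h_k+O(1).$$
We sum these terms by the second part of Lemma 2.

It follows that

$$\Gamma=\text{const}-\sum_{\rm inner}\frac{\alpha_k\beta_*Q_k}{2(m+1-\xi_k)}\,s_ks_*-2\cdot\mathbf 1_{\{\sigma_{u_*}=\sigma_{v_*}\}}\sum_{\rm inner}\gamma_{k*}h_k+O(1).$$

Every inner $Q_k$ tends to $-\infty$. Every $\gamma_{k*}$ is positive, because the slanted pair is not the last pair. The first inner pair dominates the second sum, which therefore tends to $+\infty$. Hence a maximizer splits the slanted pair and has $s_k=s_*$ on all inner pairs.

All pairs of the group are now split, so (7) applies throughout. It remains to determine $s_l$ for the outer pairs. For such a pair,

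$$D_{*l}=\frac{Q_l}{\xi_l-m-1}-\frac{Q_l+2X}{\xi_l-X}=-\frac{2X}{\xi_l}\bigl(1+O(X^2/Z)\bigr).$$

Its coefficient $D$ with any other pair is $O(1/Z)$, by (8). The negative coefficient $D_{*l}$, of order $X/Z$, dominates and forces $s_l=s_*$. The two aligned states have the same value of $\Gamma$. □

### 4.2. Interactions between groups

Fix $T$ so that Lemmas 4 and 5 hold in every group. Fix positive numbers $r_1,\dots,r_m$, let $K$ be large, and put $K_\mu=r_\mu K^\mu$. We place group $\mu$ in the plane by the map

$$(x,y)\mapsto(K_\mu^2x,\;K_\mu y).$$

For large $K$ the groups occur from left to right and form a configuration. The map preserves $e$ within a group. For $u$ in group $\mu$ and $v$ in group $\nu>\mu$ we have, in the groups' own coordinates,

$$e_{uv}=\frac{(y_v-zy_u)^2}{x_v-z^2x_u},\qquad z=z_{\mu\nu}=K_\mu/K_\nu=O(1/K). \tag{10}$$

Suppose that all groups are aligned, and let $t_\mu$ be the common value of $s_k$ in group $\mu$. By (7),

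$$G(e)=\text{const}-\tfrac12\sum_{\mu<\nu}J_{\mu\nu}t_\mu t_\nu,\qquad J_{\mu\nu}=\sum_{k\in\text{group }\mu}\ \sum_{l\in\text{group }\nu}\alpha_k\beta_lD_{kl}. \tag{11}$$

We mark the group to which a quantity belongs by a superscript.

**Proposition 6.** *Let real numbers $c_{\mu\nu}$, $1\le\mu<\nu\le m$, be given, and put $\eta=K^{-m(2m+1)}$. For large $K$ the parameters $\lambda^\mu_b$ can be chosen, by solving a nonsingular linear system, so that:*

(a) *$J_{\mu\nu}=\eta\,c_{\mu\nu}$ for all $\mu<\nu$;*

(b) *every admissible maximizer of $G(e)$ has all groups aligned, and its vector $t$ minimizes $\sum_{\mu<\nu}c_{\mu\nu}t_\mu t_\nu$ over $\{\pm1\}^m$.*

**Proof.** Expanding (10) in powers of $z$ gives

$$J_{\mu\nu}=\sum_{b\ge0}z^{2b}\bigl(A^\mu_{0,b}B^\nu_{2,b}-2zA^\mu_{1,b}B^\nu_{1,b}+z^2A^\mu_{2,b}B^\nu_{0,b}\bigr). \tag{12}$$

The constant term vanishes because $A_{0,0}=0$. For $b<m$, the equations (9) show that the coefficient of $z^{2b+1}$ is zero and that the coefficient of $z^{2b+2}$ is

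$$A^\mu_{0,b+1}B^\nu_{2,b+1}+A^\mu_{2,b}B^\nu_{0,b}=\beta^\nu_*\bigl(\kappa_bA^\mu_{2,b}-\rho_bA^\mu_{0,b+1}\bigr)=\beta_*^\nu\lambda^\mu_b .$$

Only the moments with $j=2$ depend on $\lambda$, so $J_{\mu\nu}$ is affine in $\lambda$. Set $\lambda_b^\mu=0$ for $b\ge m-\mu$. Since $\eta=O(z_{\mu\nu}^{2m+1})$, the equations in (a) take the form

$$\sum_{b=0}^{m-\mu-1}\lambda^\mu_b\,z_{\mu\nu}^{2b}=z_{\mu\nu}^{2m-1}R_{\mu\nu}(\lambda)\qquad(\mu<\nu\le m), \tag{13}$$

where each $R_{\mu\nu}$ is affine, with coefficients that stay bounded as $K\to\infty$.

For fixed $\mu$, the left side of (13) evaluates a polynomial of degree less than $m-\mu$ at the $m-\mu$ nodes $z_{\mu\nu}^2$. For large $K$, the node $z_{\mu\nu}^2$ is at distance at least $z_{\mu\nu}^2/2$ from each of the others. Its Lagrange basis polynomial thus has coefficients $O(z_{\mu\nu}^{-2(m-2)})$. Interpolation turns (13) into $\lambda=\Phi_K(\lambda)$, where $\Phi_K$ is affine and all its coefficients are $O(1/K)$. For large $K$ there is a unique solution, and it tends to $0$. This proves (a).

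As $K\to\infty$, the entry (10) tends to $y_v^2/x_v$, evaluated at $\lambda=0$. Subtracting $y_v^2/x_v$ from $e_{uv}$ for all $u<v$ changes the gain by a constant, by (4). Consequently

$$G(e)\longrightarrow\text{const}+\sum_\mu\Gamma^\mu(\sigma) \tag{14}$$

for every admissible $\sigma$. By Lemma 5, for large $K$ every maximizer has all groups aligned. Statement (b) now follows from (11) and (a). □

### 4.3. NP-hardness

**Theorem 7.** *For every rational $p\in[0,1)$, it is NP-hard to find an optimal a priori tour for points in the Euclidean plane with rational coordinates given in binary. This remains true for point sets in which every shortest tour of every subset is pyramidal. On the same class it is NP-hard to find a tour that is optimal for all sufficiently small $p>0$.*

**Proof.** We reduce from the maximum cut problem for unweighted graphs [11]. Adding an isolated vertex if necessary, let the graph have an even number $m$ of vertices. Put $c_{\mu\nu}=1$ on its edges and $c_{\mu\nu}=0$ elsewhere, so that the minimizers of $\sum c_{\mu\nu}t_\mu t_\nu$ are the maximum cuts.

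Apply Proposition 6 with all $r_\mu=1$, and then Proposition 3. Every optimal tour of the resulting point set yields a maximum cut, and the subsets have the stated property. A tour that is optimal for all small $p>0$ is optimal at $p=0$, so the last assertion follows from that case.

It remains to choose the four parameters with polynomially many bits. We choose them in the order $T$, $K$, $1/\delta$, $1/\varepsilon$.

Each of the first three needs only to be so large that certain rational functions of it have the signs they have at infinity. These functions are the determinants of the linear systems, the numbers $P_k$, differences of abscissas, and differences of $\Gamma$ or of the gain between two sign vectors. Suppose the earlier parameters have polynomial size. By Cramer's rule, each of these functions is a quotient of integer polynomials whose degrees and coefficient lengths are at most some $N$, polynomial in the input size. The bound is uniform over the sign vectors, since $\Gamma$ and the gain are sums of $O(n^2)$ terms. A nonzero integer polynomial with coefficients at most $2^N$ in absolute value has no real root above $2^N+1$. The value $2^{N+2}$ therefore suffices.

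Finally, the error in (6) is at most $\varepsilon^4(y_v-y_u)^4/\bigl(8(x^\delta_v-x^\delta_u)^3\bigr)$. All nonzero differences of lengths or gains, for the matrices $|x^\delta_v-x^\delta_u|$ and $e^\delta$, are rational numbers of polynomial size. Thus $\varepsilon$ can also be chosen with polynomial size. The coordinates are then computed in polynomial time by solving linear systems. □

By Result 3, every subset of one of these point sets can be re-optimized with $O(n^2)$ operations. In particular, the case $p=1$ is easy on this class, whereas every smaller rational $p$ is hard.

## 5. The number of pieces

If no tour is optimal at two of the values $p_1,\dots,p_R$, then $f$ has at least $R$ pieces. We construct such values in two settings.

### 5.1. Points in the plane

**Theorem 8.** *Let $I\subset(0,1)$ be a nonempty open interval, and let $m\ge2$ be even. There are $n=2m(2m+1)$ points in the Euclidean plane and $2^{m/2}=2^{\Omega(\sqrt n)}$ probabilities in $I$ such that no tour is optimal for two of these probabilities.*

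**Proof.** We carry out the construction for a suitable $p_0\in I$, keep the points fixed, and vary $p$. The weights $\alpha_k,\beta_k$, and hence the moments, become smooth functions of $p$. The equations (9) hold at $p_0$. Primes below denote derivatives with respect to $p$ at $p_0$.

We first arrange that $B_{1,0}'\ne0$ in every group. By Lemma 4, as $T\to\infty$,

$$\frac{B'_{1,0}}{\beta_*}\longrightarrow\sum_{\rm inner}\ell_{\xi_k}\frac{\beta_k'}{\beta_k}-\frac{\beta_*'}{\beta_*}. \tag{15}$$

The limit is a rational function of $q_0=1-p_0$. Let $k$ be the first inner pair and let $M=n-2k+1$. At a primitive $M$-th root of unity, $\beta_k$ vanishes and the later $\beta_l$ do not. So (15) has a pole and is not identically zero. Choose $p_0\in I$ outside its finitely many zeros, for all groups. For large $T$ we then have $B'_{1,0}\neq0$, and also $A_{1,0}=-\alpha_*X+O(1)\ne0$.

These quantities do not depend on $\lambda$, $K$ or the $r_\mu$. We may therefore choose the $r_\mu$ so that the numbers

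$$g_\mu=-2A^\mu_{1,0}\,(B^{\mu+1}_{1,0})'\,r_\mu/r_{\mu+1}\qquad(1\le\mu<m)$$

satisfy $|g_\mu|=2^\mu$. Put $\Lambda(t)=\sum_{\mu<m}g_\mu t_\mu t_{\mu+1}$. This function determines $t$ up to sign.

Fix $c$ and $\theta$, apply Proposition 6 at $p_0$, and let $p=p_0+\theta\eta K$. By (12),

$$J_{\mu\nu}(p)=-2zA^\mu_{1,0}(p)B^\nu_{1,0}(p)+O(z^2),$$

and the same error bound holds for the first two derivatives near $p_0$. Recall that $B^\nu_{1,0}(p_0)=0$. Also $Kz_{\mu\nu}$ equals $r_\mu/r_{\mu+1}$ if $\nu=\mu+1$, and tends to zero otherwise. Taylor's formula gives, as $K\to\infty$,

$$\frac1\eta\sum_{\mu<\nu}J_{\mu\nu}(p)\,t_\mu t_\nu\longrightarrow\sum_{\mu<\nu}c_{\mu\nu}t_\mu t_\nu+\theta\Lambda(t). \tag{16}$$

Since $p\to p_0$, the limit (14) is unchanged. The admissible maximizers of $G(e)$ thus still have all groups aligned.

Let $\mathcal T$ consist of the $2^{m/2}$ vectors with $t_\mu=1$ for all odd $\mu$. On $\mathcal T$, the function $\Lambda$ agrees with a linear form $\Lambda_0$ in the even coordinates. Choose $c$ so that

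$$\sum_{\mu<\nu}c_{\mu\nu}t_\mu t_\nu=\text{const}+\tfrac12\Lambda_0(t)^2-C\sum_{\mu\text{ odd}}t_1t_\mu ,$$

with $C$ large. For $t^0\in\mathcal T$ take $\theta=-\Lambda_0(t^0)$. The last term forces a minimizer of the right side of (16) to lie in $\pm\mathcal T$. On $\mathcal T$ that expression is a constant plus $\frac12(\Lambda_0(t)-\Lambda_0(t^0))^2$. Its only minimizers are therefore $\pm t^0$.

For large $K$ we obtain $2^{m/2}$ probabilities in $I$, at which $G(e)$ is maximized by different, uniquely determined admissible tours. Proposition 3 completes the proof. □

### 5.2. General metrics

Without the planarity restriction we can order the permutations of $m$ nodes so that each becomes optimal in turn.

**Theorem 9.** *For every even $n\ge6$ there is a metric on $n$ nodes for which $(n/2-2)!$ different tours are each the unique optimum at some $p\in(0,1)$. For every symmetric matrix, $f$ has at most $n(n!)^2$ pieces.*

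**Proof.** The gains are polynomials in $p$ of degree less than $n$. Two distinct ones agree at fewer than $n$ points, which gives the upper bound.

For the lower bound let $n=2m+4$, with nodes $o_1,\dots,o_4$, $u_1,\dots,u_m$ and $v_1,\dots,v_m$. For a permutation $\pi$ of $\{1,\dots,m\}$, let $\tau_\pi$ visit the six blocks

$$\{o_1\},\ \{o_2\},\ \{u_1,\dots,u_m\},\ \{o_3\},\ \{o_4\},\ \{v_1,\dots,v_m\}$$

in this order, with $u_i$ and $v_i$ in position $\pi_i$ of their blocks. Put $q=e^{-\theta}$. By Result 1, two nodes that are $j$ steps apart have a weight proportional to $\cosh\theta(n/2-j)$ in $E[L_\tau]$. Write $H(d)$ for the sum of the distances multiplied by these hyperbolic cosines.

We define four symmetric matrices, with unspecified entries equal to zero. Let $d_0$ be the sum of the matrices $d_I$, where $I$ runs over the blocks and the unions of two cyclically consecutive blocks. By Lemma 1, the minimizers of $H(d_0)$ are exactly the tours that visit the blocks in the stated cyclic order. Let $d_1(u_i,v_i)=1$ for all $i$. Among these tours, $H(d_1)$ is smallest exactly when each $u_i$ is $n/2$ steps from $v_i$, that is, for the tours $\tau_\pi$. Both statements hold for every $p\in(0,1)$.

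In $\tau_\pi$, the weight between $u_i$ and $v_j$ is $\cosh\theta(\pi_i-\pi_j)$. The weight between $u_i$ and $o_h$ is $\cosh\theta(\pi_i-a_h)$, where

$$(a_1,a_2,a_3,a_4)=(m+1,\ m+2,\ -1,\ 0).$$

Put $c_i=(m+1)^i$, $C=\sum_ic_i$ and $z(\pi)=\sum_ic_i\pi_i$. The $m!$ numbers $z(\pi)$ are positive and distinct. Define

$$d_2(u_i,v_j)=-c_ic_j,\qquad d_2(u_i,o_4)=2Cc_i,\qquad d_3(u_i,o_h)=\frac{c_i}{\prod_{h'\ne h}(a_h-a_{h'})}.$$

Since $\sum_{i,j}c_ic_j(\pi_i-\pi_j)^2=2C\sum_ic_i\pi_i^2-2z(\pi)^2$, we have, as $\theta\to0$,

$$H(d_2)=\text{const}+\theta^2z(\pi)^2+O(\theta^4).$$

The matrix $d_3$ takes a third divided difference in the variable $a$. This annihilates quadratics and sends $(\pi_i-a)^4$ to $\sum_ha_h-4\pi_i$. Hence

$$H(d_3)=\text{const}-\tfrac16\theta^4z(\pi)+O(\theta^6).$$

Given a permutation $\pi^0$ and a large number $N$, choose $\theta^2=12z(\pi^0)/N$. Then

$$\theta^{-2}H(d_2+Nd_3)=\text{const}+\bigl(z(\pi)-z(\pi^0)\bigr)^2+O(1/N).$$

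For one sufficiently large $N$, each $\pi^0$ is the unique minimizer at its own value of $\theta$.

Only finitely many probabilities are involved. We may therefore add a large multiple of $d_1$, and then a much larger multiple of $d_0$, so that at each of them all optimal tours have the form $\tau_\pi$. Finally we add a large constant to all distances between distinct nodes. This produces a metric and changes $E[L_\tau]$ equally for all tours. □

## 6. Concluding remarks

The planar tour for $p\to0$ cannot be found in polynomial time unless P = NP, and the optimum can change superpolynomially often as $p$ varies. Both phenomena occur on point sets where the salesman only travels from left to right and back, and the only decision is which customers to serve on the way out.

Our results concern exact optimality in the worst case, and they do not conflict with the experiments of [3] on random points. Approximate optimality requires few tours. Under the triangle inequality, $E[L_\tau]$ is nondecreasing in $p$, while $E[L_\tau]/p^2$ is nonincreasing. An optimal tour for $p'$ is thus within a factor $(p/p')^2$ of optimal for every $p\ge p'$. For $0<\varepsilon\le1$ and $p\le\varepsilon/(2n)$, Result 1 shows that all tours are within a factor $1+\varepsilon$ of each other. Hence $O(\varepsilon^{-1}\log(2n/\varepsilon))$ tours suffice to be within a factor $1+\varepsilon$ at every $p$.

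Two questions remain open. The coordinates in Theorem 7 have polynomially many digits, and we do not know whether the limit problem stays hard for polynomially bounded integer coordinates. We also do not know where, between $2^{\Omega(\sqrt n)}$ and $2^{O(n\log n)}$, the maximum number of pieces in the plane lies.
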